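# Optimal Sampling Error and Round Complexity for Distributed Stochastic Minimax Optimization with Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated minimization of the worst client loss subject to a stochastic constraint at every client. For convex $L$-Lipschitz functions on a domain of diameter $D$, the guarantee of Luo, Upadhyay, Moon and Hashemi (2026) requires order $\epsilon^{-2}$ rounds, however much local work is done. With $m$ of many clients participating, it also contains a sampling error of order $\sigma/m$ that never decreases, where $\sigma$ measures heterogeneity.

Under the same assumptions, and with enough local work, we reduce the optimization error after $K$ rounds to $\tilde O(DL/K)$ and the leading sampling error to $\tilde O((\sigma D^2L^2/(mK))^{1/3})$. A construction from Reed–Solomon codes shows that this cube-root rate is optimal up to logarithms for large populations, even if clients reveal their entire functions. We also show that the remaining estimation error is essentially unavoidable. Without any heterogeneity assumption, we determine the round complexity up to logarithms for every participation rate, local budget and noise level. None of the results needs Slater's condition.

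## 1 Introduction

Federated learning trains one model $w\in\Theta$ on data held by $n$ clients. When each client must be served well and each has a requirement of its own, the problem is

$$
\min_{w\in\Theta}F(w):=\max_{i}f_i(w)\qquad\text{s.t.}\qquad G(w):=\max_i g_i(w)\le0, \tag{1}
$$

where $f_i$ and $g_i$ are expectations over the data of client $i$.

Luo, Upadhyay, Moon and Hashemi [1] solve (1) by a softmax-weighted switching gradient method. Suppose that it runs for $K$ rounds, with $m=rn$ random clients per round and at most $E$ oracle calls per participant per round. Up to logarithms, the best tolerance given by their main theorem is

$$
\frac{DL}{\sqrt K}\Big(1+\frac{\sigma_g^2}{L^2E}\Big)+\frac{\sigma_\zeta}{\sqrt E}+\frac{\sigma}{n|\ln(1-r)|}. \tag{2}
$$

Here $\sigma_g$ and $\sigma_\zeta$ are the noise levels of subgradients and values. The parameter $\sigma$ comes from their assumption that, at every point, a fraction at least $u/\sigma$ of the clients is within $u$ of the worst one. Each term of (2) raises a question.

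**Local work.** The first term is of order $K^{-1/2}$ even when $E=\infty$. For averages of nonsmooth losses, local steps give the rate $K^{-1}$ [9, 10]. In (1), however, the client weights must themselves be learned from noisy values, and acceleration accumulates their bias.

**Client sampling.** The last term is of order $\sigma/m$ when $r\le1/2$. It is natural to ask how small the error can be after $mK$ client contacts, when the population is too large for clients to return.

**Value estimation.** The middle term does not decrease with $K$. We will see that it can be removed when clients return, and that it essentially cannot be removed otherwise.

Our method lets each client compute an affine approximation of the Moreau envelopes of its two functions. The server combines these approximations with softmax weights and takes an accelerated step. For large populations, it removes the bias of the weights by sampling exactly from a softmax whose arguments it observes only with noise. Appendix E discusses related work and the origin of the tools we use.

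### 1.1 Contributions

- **Optimal sampling error.** Under the assumptions of [1], Main theorem 3 replaces the first term of (2) by an accelerated rate and the last term by a vanishing cube-root rate. The bound does not depend on $n$ or on the dimension.
- **No heterogeneity assumption.** Main theorems 1 and 2 give error $\tilde O\big(\frac{DL}{rK}+\frac{D(L+\sigma_g)+\sigma_\zeta}{\sqrt{rKE}}\big)$ for arbitrary clients.
- **Matching lower bounds.** Main theorem 4 applies to all randomized algorithms. It matches Main theorems 1 and 2 in every parameter, and it matches Main theorem 3 in the range stated there.

## 2 Problem Setup

**Problem formulation.** The set $\Theta\subset\mathbb R^d$ is compact and convex. We assume that (1) has a solution $w^*$ and write $F^*=F(w^*)$. An *$\epsilon$-solution* is a point $w\in\Theta$ with $F(w)-F^*\le\epsilon$ and $G(w)\le\epsilon$. Throughout, $0<\epsilon\le DL$ and $0<\delta\le1/2$.

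**Calls and rounds.** A *call* by client $i$ at $w\in\Theta$ uses a fresh sample and returns estimates of $f_i(w)$, $g_i(w)$ and of subgradients $\nabla f_i(w)$, $\nabla g_i(w)$. Only Assumptions 4 and 5 below are imposed on these estimates.

In each round, an independent uniformly random set of $m$ clients participates. Each participant receives a message, makes at most $E$ adaptive calls and replies. Thus our $E$ counts all calls in a round, whereas in [1] it counts local steps.

**Notations.** We write $\Pi$ for the Euclidean projection onto $\Theta$. For $\lambda,\alpha>0$, let

$$
M_h(x)=\min_{z\in\Theta}\Big\{h(z)+\frac{\|z-x\|^2}{2\lambda}\Big\},\qquad \Psi(Q)=\frac1\alpha\ln\sum_je^{\alpha Q_j}.
$$

The minimizer in $M_h(x)$ is $\operatorname{prox}_h(x)$, and $\nabla\Psi(Q)=\operatorname{softmax}(\alpha Q)$.

## 3 Algorithm

**Level search.** For a level $t$, let $H_t=\max\{F-t,G\}$. We call the functions $f_i-t$ and $g_i$ its *components*. A *level test* either accepts a point or rejects. It is *correct* if both of the following hold:

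- any accepted point $x$ satisfies $H_t(x)\le\epsilon/2$;
- it accepts a point whenever $t\ge F^*$.

Fix $w_0\in\Theta$ and obtain an estimate $\hat F$ with $|\hat F-F(w_0)|\le DL$. Then $F^*\in[\hat F-2DL,\hat F+2DL]$. Test the upper endpoint and then bisect, lowering the upper endpoint after an acceptance and raising the lower endpoint after a rejection.

If the tests are correct, the lower endpoint never exceeds $F^*$. After $P=1+\lceil\log_2(8DL/\epsilon)\rceil$ tests the interval has length at most $\epsilon/2$, so the last accepted point is an $\epsilon$-solution. It remains to design the test.

> **Function 1 (Local solver).** Input: component $h$, center $y\in\Theta$, smoothing $\lambda$, number of steps $N$, batch size $B$.
>
> 1. Set $z_1=y$.
> 2. For $\tau=1,\dots,N$, average $B$ calls at $z_\tau$ to obtain a value $\hat h_\tau$ and a subgradient $s_\tau$. With $\gamma_\tau=4/(\tau+3)$, set $z_{\tau+1}=\Pi\big((1-\gamma_\tau)z_\tau+\gamma_\tau(y-\lambda s_\tau)\big)$.
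> 3. With $\omega_\tau=\frac{2(\tau+2)}{N(N+5)}$, form $\ell(z)=\sum_\tau\omega_\tau[\hat h_\tau+\langle s_\tau,z-z_\tau\rangle]$. Set $\hat z=\Pi(y-\lambda\nabla\ell)$ and $u=(y-\hat z)/\lambda$.
> 4. Return the *cut* $c(x)=\ell(\hat z)+\frac\lambda2\|u\|^2+\langle u,x-y\rangle$.

A cut is transmitted as its value $c(y)$ and its slope $u$.

> **Algorithm 1 (Accelerated softmax method).** Input: integers $1\le a\le T$ and step size $\eta$.
>
> Set $x_0=v_0=w_0$, $a_k=\min\{k,a\}$, $\theta_k=2/(a_k+1)$ and $A=\sum_{k=1}^Ta_k$. For stages $k=1,\dots,T$:
>
> 1. Broadcast $y_k=(1-\theta_k)x_{k-1}+\theta_kv_{k-1}$.
> 2. Collect cuts centered at $y_k$ and form a direction $u_k$ by one of the two rules below.
> 3. Set $v_k=\Pi(v_{k-1}-\eta a_ku_k)$ and $x_k=(1-\theta_k)x_{k-1}+\theta_kv_k$.
>
> Return $\bar x=\frac1A\big(\frac{a(a+1)}2x_T+a\sum_{k=a}^{T-1}x_k\big)$.

**Full participation.** Take $a=T$. Let $\mathbf c_k(x)\in\mathbb R^{2n}$ collect one cut for each component. Starting from $Q_0=0$, set

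$$
p_k=\operatorname{softmax}\big(\alpha[Q_{k-1}+k\mathbf c_k(v_{k-1})]\big),\qquad u_k=\sum_jp_{k,j}\nabla c_{k,j},\qquad Q_k=Q_{k-1}+k\mathbf c_k(v_k). \tag{3}
$$

The weights depend on accumulated values, so value noise averages out over the stages. The test accepts $\bar x$ if the observable quantity

$$
U=\frac1A\Big(\max_jQ_{T,j}+\frac3\lambda\sum_k\|v_k-v_{k-1}\|^2\Big) \tag{4}
$$

is at most $18DL/N$.

**Partial participation.** If $n$ is moderate, the server can wait until every client has appeared and then use (3). If $n$ is large, it forms $a$ random groups of $b$ clients at each stage. Each of the $2b$ components of a group is given $6\Lambda+2$ independent runs of Function 1, where $\Lambda$ is logarithmic. One run supplies a *pilot* value $X_{j,0}=c(y_k)$, the next $6\Lambda$ supply *reserve* values of the same kind, and the last supplies a slope.

> **Function 2 (Softmax race for one group).** Repeat the following trial.
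>
> 1. Draw $j\sim\operatorname{softmax}(\alpha X_{\cdot,0})$ and, independently, $Y\sim\mathrm{Poisson}(1)$.
> 2. Take $Y$ unused reserves of component $j$. Each such value $X$ independently vetoes the trial with probability $\frac12+\alpha(X_{j,0}-X)$, clipped to $[0,1]$.
> 3. If there is no veto, or if the reserves have run out, return the slope of component $j$.

The direction $u_k$ is the average of the $a$ returned slopes. At the end, the server estimates $H_t(\bar x)$ from fresh clients and accepts $\bar x$ if the estimate is at most $\epsilon/4$. It rejects the level after $2\Lambda$ unsuccessful attempts. Appendices B and C give all parameter values.

## 4 Theoretical Analysis

Table 1 compares the guarantees. We treat full participation first, then partial participation, and finally lower bounds.

**Table 1.** Resources sufficient for an $\epsilon$-solution. Logarithms and the constants $D,L,\sigma,\sigma_g,\sigma_\zeta$ are omitted.

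| Result | Assumption 6 | Clients per round | Rounds $K$ | Calls $E$ |
|---|---|---|---|---|
| [1], full participation | no | $n$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Main theorem 1 | no | $n$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Main theorem 2 | no | any $m$ | $(n/m)\epsilon^{-1}$ | $\epsilon^{-1}$ |
| [1], $m\le n/2$ | yes | $m\gtrsim\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Main theorem 3 | yes | any $m$ | $\epsilon^{-1}+\epsilon^{-3}/m$ | $\epsilon^{-2}$ |

The assumptions are those of [1], and their constants are known to the algorithm.

**Assumption 1 (Convexity).** All $f_i$ and $g_i$ are convex on $\Theta$.

**Assumption 2 (Diameter).** The diameter of $\Theta$ is at most $D$.

**Assumption 3 (Lipschitz continuity).** All $f_i$ and $g_i$ are $L$-Lipschitz, and the selected subgradients have norm at most $L$.

We say that a random vector $Z$ has *scale* $s$ if $\mathbb EZ=0$ and $\mathbb E\exp(\|Z\|^2/s^2)\le2$. Scale $0$ means $Z=0$.

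**Assumption 4 (Value noise).** The error of each value estimate has scale $\sigma_\zeta$.

**Assumption 5 (Gradient noise).** The error of each subgradient estimate has scale $\sigma_g$.

**Full participation.** Define

$$
K_0=\frac{DL}\epsilon+\frac{D^2(L^2+\sigma_g^2)+\sigma_\zeta^2}{E\epsilon^2}.
$$

> **Main theorem 1 (Full participation).** Suppose that Assumptions 1–5 hold, $m=n$ and $E\ge1$. The level search with rule (3) finds an $\epsilon$-solution with probability at least $1-\delta$ in $\tilde O(K_0)$ rounds. The hidden factor is polynomial in $\ln(nDL/(\epsilon\delta))$.

*Remark.* With $E\asymp\epsilon^{-1}$, each client communicates $\tilde O(\epsilon^{-1})$ times and makes $\tilde O(\epsilon^{-2})$ calls. The corresponding counts in [1] are $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-4})$.

**Partial participation with arbitrary clients.**

> **Main theorem 2 (No heterogeneity assumption).** Under Assumptions 1–5, for all $1\le m\le n$ and $E\ge1$, an $\epsilon$-solution is found with probability at least $1-\delta$ in $\tilde O(\frac nmK_0)$ rounds. The hidden factor is polynomial in $\ln(nK_0/\delta)$.

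**Partial participation in a large population.** The stochastic superiority assumption of [1] allows a bound that is free of $n$.

**Assumption 6 (Relative gap).** For every $w\in\Theta$ and $u>0$, the fraction of clients with $F(w)-f_i(w)\ge u$ is at most $(1-u/\sigma)_+$. The same holds for $G(w)-g_i(w)$.

> **Main theorem 3 (Bound independent of the population size).** There are absolute constants $C_0,C_1$ such that the following holds under Assumptions 1–6. Let
> $$\Lambda=\Big\lceil C_0\ln\frac{mE\,(DL+D\sigma_g+\sigma)}{\epsilon\delta}\Big\rceil,\qquad \bar L^2=L^2+\frac{\sigma_g^2}E,$$
> and suppose that $E\ge C_1\Lambda^5(1+\sigma_\zeta^2/\epsilon^2)$. For all $1\le m\le n$, the level search with Function 2 finds an $\epsilon$-solution with probability at least $1-\delta$ in
> $$K=\tilde O\Big(\frac{DL}\epsilon+\frac{D^2(L^2+\sigma_g^2)}{E\epsilon^2}+\frac{(\sigma+\epsilon)D^2\bar L^2}{m\epsilon^3}\Big)$$
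> rounds. The hidden factor is polynomial in $\Lambda$.

> **Error Decomposition.** For $E$ at least polylogarithmic, solving these conditions for $\epsilon$ gives, up to logarithms,
> $$\epsilon\asymp\underbrace{\frac{DL}K+\frac{D(L+\sigma_g)}{\sqrt{KE}}}_{\text{optimization}}+\underbrace{\frac{\sigma_\zeta}{\sqrt E}}_{\text{estimation}}+\underbrace{\Big(\frac{\sigma D^2\bar L^2}{mK}\Big)^{1/3}+\frac{D\bar L}{\sqrt{mK}}}_{\text{sampling}}. \tag{5}$$

*Remark.* By the AM–GM inequality, the cube root in (5) is at most $\sigma/m+D\bar L/\sqrt K$. Hence (5) is at most a constant times (2) when $r\le1/2$. When $r>1/2$, the same is true of the error in Main theorem 2.

For $m<\sigma/\epsilon$, one could also pool rounds in the method of [1]. Pooling does not lower its round count below order $D^2L^2/\epsilon^2$. In Main theorem 3, given enough local work, the speedup in $m$ remains linear until the count reaches $DL/\epsilon$.

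**Lower bounds.** Algorithms may now be randomized and may send messages of any size.

> **Main theorem 4 (Optimality).** There is an absolute constant $c>0$ such that the following holds for $\epsilon\le cDL$. Suppose that a $K$-round algorithm returns an $\epsilon$-solution with probability at least $3/4$ on every instance of the stated class, in every dimension.
>
> **(a)** For the class given by Assumptions 1–5 and a fixed $n\ge2$, we have $K\ge c\frac nmK_0$.
>
> **(b)** For the class given by Assumptions 1–6 with arbitrary $n\ge m$:
>
> 1. If $\sigma\ge128\epsilon$, then $\displaystyle mK\ge\frac{c\,\sigma D^2L^2}{\epsilon^3\ln^2(DL/\epsilon)}$. This holds even if all functions are affine and every participant reveals its functions exactly.
> 2. If $\sigma\ge3DL$, then $\displaystyle K\ge c\Big(\frac{DL}\epsilon+\frac{D^2L^2}{E\epsilon^2}\Big)$.
> 3. Let $J$ be the least integer with $J!\ge128(mK)^2$. If $\sigma\ge6J^3\epsilon$, then $\displaystyle E\ge\frac{\sigma_\zeta^2}{9J^4\epsilon^2}$.

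*Remark.* Since $J=O(\ln(2mK))$, both the round count and the local budget in Main theorem 3 are optimal up to logarithms when $\sigma_g\le L$ and $\sigma\ge\max\{3DL,6J^3\epsilon\}$. Part (b1) already holds for each fixed $n\ge\sigma D^4L^4/\epsilon^5$.

## 5 Conclusion

We have determined, up to logarithms, the round complexity of (1) for arbitrary clients. Under the relative gap assumption, we have determined the best bound that is independent of the population size, in the parameter range just stated.

Our methods have nested loops, and their constants and logarithmic factors are larger than those of [1]. We have not evaluated them experimentally. Under Assumption 6, we do not determine the exact rate for intermediate $n$, or the exact optimization error when $\sigma\ll DL$ or $\sigma_g\gg L$.

## Appendices

Appendix A contains the common lemmas. Appendix B proves Main theorems 1 and 2, Appendix C proves Main theorem 3, and Appendix D proves Main theorem 4. Appendix E covers related work.

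## A Lemmas Used in Proofs

We use three standard facts. First, if $h$ is convex and $L$-Lipschitz, then $M_h$ is convex, and for $x\in\Theta$,

$$
h(x)-\lambda L^2/2\le M_h(x)\le h(x),\qquad\|\operatorname{prox}_h(x)-x\|\le\lambda L. \tag{6}
$$

Second, convexity and Hoeffding's lemma give

$$
0\le\Psi(Q+e)-\Psi(Q)-\langle\nabla\Psi(Q),e\rangle\le\tfrac\alpha2\|e\|_\infty^2. \tag{7}
$$

Third, write $d_k=\|v_k-v_{k-1}\|$. Summing the optimality conditions of the projections in Algorithm 1 gives, for every $x\in\Theta$,

$$
\sum_ka_k\langle u_k,v_k-x\rangle\le\frac1{2\eta}\Big(D^2-\sum_kd_k^2\Big). \tag{8}
$$

**Lemma A.1 (Noise).** The following statements also hold conditionally.

1. A scalar $Z$ of scale $s$ satisfies $\mathbb Ee^{tZ}\le e^{t^2s^2/2}$ for all real $t$.
2. The average of $B$ independent vectors of scale $s$ has scale $2s/\sqrt B$.
3. The sum of variables of scales $s$ and $s'$ has scale $s+s'$.
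4. If $Z$ has scale $s$ and $\Lambda\ge1$, there is $Z'$ of scale $s$ with $\|Z'\|\le s\sqrt\Lambda$ and $\mathbb P(Z'\ne Z)\le2e^{-\Lambda}$.

*Proof.* Parts 1 and 2 are the lemmas "Subgaussianity" and "Average of Subgaussian Random Vectors" in [1, Appendix B]. Part 3 is the triangle inequality for the Orlicz norm.

For part 4, the event $\|Z\|>s\sqrt\Lambda$ has probability at most $2e^{-\Lambda}$. Using auxiliary randomness, enlarge it to an event $\mathcal B$ of exactly that probability. On $\mathcal B$, replace $Z$ by $\mathbb E[Z\mid\mathcal B]$. This preserves the mean and, by Jensen's inequality, the scale. Moreover,

$$
\exp\big(\|\mathbb E[Z\mid\mathcal B]\|^2/s^2\big)\le2/\mathbb P(\mathcal B)=e^\Lambda.\qquad\square
$$

For a run of Function 1, write $\xi_\tau=\hat h_\tau-h(z_\tau)$ and $\nu_\tau=s_\tau-\nabla h(z_\tau)$, and put

$$
\bar\xi=\sum_\tau\omega_\tau\xi_\tau,\qquad\chi(z)=\sum_\tau\omega_\tau\langle\nu_\tau,z-z_\tau\rangle .
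$$

The weights satisfy $\sum\omega_\tau=1$ and $\sum\omega_\tau^2\le\max\omega_\tau\le2/N$.

**Lemma A.2 (Cuts).** Suppose that $\|s_\tau\|\le S$ for all $\tau$. Then $\|z_\tau-y\|\le\lambda S$ and $\|u\|\le S$. For all $x,z\in\Theta$,

$$
c(x)-\bar\xi\le h(z)+\frac{\|z-x\|^2}{2\lambda}+\chi(z), \tag{9}
$$

$$
M_h(x)\le c(x)-\bar\xi+\frac3{2\lambda}\|x-y\|^2+\frac{16\lambda S^2}N. \tag{10}
$$

*Proof.* The norm bounds follow from nonexpansiveness of $\Pi$ and induction.

The definition of $\hat z$ gives $\ell(z)\ge\ell(\hat z)+\langle u,z-\hat z\rangle$. Also,

$$
\frac{\|z-x\|^2}{2\lambda}\ge\langle u,x-z\rangle-\frac\lambda2\|u\|^2 .
$$

The two right-hand sides add up to $c(x)$. Convexity gives $\ell(z)\le h(z)+\bar\xi+\chi(z)$, and (9) follows.

For (10), let

$$
\psi_\tau(z)=\lambda[\hat h_\tau+\langle s_\tau,z-z_\tau\rangle]+\tfrac12\|z-y\|^2,\qquad r_\tau=\|z_\tau-\hat z\|.
$$

The local update is a projected gradient step of size $\gamma_\tau$ on the $1$-strongly convex function $\psi_\tau$, and $\|\nabla\psi_\tau(z_\tau)\|\le2\lambda S$. Therefore

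$$
\psi_\tau(z_\tau)-\psi_\tau(\hat z)+\frac{r_\tau^2}4\le\frac{\tau+1}8r_\tau^2-\frac{\tau+3}8r_{\tau+1}^2+\frac{8\lambda^2S^2}{\tau+3}.
$$

Multiply by $\tau+2$ and sum. Since $r_1\le\lambda S$, the right side telescopes to at most $(8N+3/4)\lambda^2S^2$. Dividing by $\lambda N(N+5)/2$ gives

$$
\sum_\tau\omega_\tau\Big[h(z_\tau)+\frac{\|z_\tau-y\|^2}{2\lambda}+\frac{r_\tau^2}{4\lambda}\Big]\le c(y)-\bar\xi+\frac{16\lambda S^2}N.
$$

Next, $y-z_\tau=\lambda u+(\hat z-z_\tau)$, so Young's inequality yields

$$
\frac{\|z_\tau-x\|^2}{2\lambda}\le\frac{\|z_\tau-y\|^2}{2\lambda}+\langle u,x-y\rangle+\frac{r_\tau^2}{4\lambda}+\frac3{2\lambda}\|x-y\|^2 .
$$

Combine the last two displays with $M_h(x)\le\sum_\tau\omega_\tau[h(z_\tau)+\|z_\tau-x\|^2/(2\lambda)]$. $\square$

**Lemma A.3 (Acceleration).** Put $\Gamma_k=a_k(a_k+1)/2$. Let $\Phi$ be convex, let $\beta\ge0$, and let $c_k$ be affine functions with

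$$
c_k(x_{k-1})\le\Phi(x_{k-1})+e_k',\qquad\Phi(x_k)\le c_k(x_k)+\tfrac\beta2\|x_k-y_k\|^2+e_k''.
$$

Then

$$
A\Phi(\bar x)\le\sum_k\big[a_kc_k(v_k)+\beta d_k^2+(\Gamma_k-a_k)e_k'+\Gamma_ke_k''\big].
$$

In addition, $A\ge aT/2$ and $\sum\Gamma_k\le\sum a_k^2\le aA$.

*Proof.* We have $\Gamma_k\theta_k=a_k$, $\Gamma_k\theta_k^2\le2$ and $\|x_k-y_k\|=\theta_kd_k$. Expanding $c_k(x_k)$ shows that $\Gamma_k\Phi(x_k)-(\Gamma_k-a_k)\Phi(x_{k-1})$ is at most the $k$th summand.

With $\Gamma_0=0$, the coefficient $\Gamma_k-a_k$ equals $\Gamma_{k-1}$ for $k\le a$ and $\Gamma_{k-1}-a$ for $k>a$. The differences therefore sum to $\Gamma_T\Phi(x_T)+a\sum_{k=a}^{T-1}\Phi(x_k)$, which is at least $A\Phi(\bar x)$ by convexity. The last assertions follow from the definitions. $\square$

**Lemma A.4 (Exact softmax sampling).** Suppose that the pilot and reserves of component $j$ are i.i.d., have mean $\mu_j$, and lie in an interval of length $1/(2\alpha)$. Suppose also that different components are independent. With unlimited reserves, Function 2 selects $j\sim\operatorname{softmax}(\alpha\mu)$. It uses more than $6\Lambda$ reserves with probability at most $3e^{-\Lambda}$.

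*Proof.* No clipping occurs. Condition on the pilots. A reserve of component $j$ vetoes with probability $q_j=\frac12+\alpha(X_{j,0}-\mu_j)$. A proposal of $j$ thus survives with probability $\mathbb E(1-q_j)^Y=e^{-q_j}$. The trials are i.i.d., so the selected index has law proportional to $e^{\alpha X_{j,0}-q_j}=e^{\alpha\mu_j-1/2}$.

The number of reserves used is at most the sum $W$ of the Poisson draws before the first zero. A geometric series gives

$$
\mathbb E\,1.2^W=\frac{e^{-1}}{1-e^{0.2}+e^{-1}}<3.
$$

Apply Markov's inequality and $1.2^6>e$. $\square$

## B Proofs for Full Participation and for Arbitrary Clients

### B.1 Proof of Main theorem 1

**Step 1: Parameters.** Let $N=\lceil200DL/\epsilon\rceil$. Let $\kappa$ be the least positive integer with $9nP\kappa N^2e^{-\kappa^2}\le\delta$. In this proof, $\Lambda=\kappa^2$, so that $\ln(2n)\le\Lambda=O(\ln(nDL/(\epsilon\delta)))$. Set

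$$
a=T=\kappa N,\qquad\lambda=\frac D{LT},\qquad\alpha=\frac1{NDL},\qquad\eta=\frac D{10\kappa TL},
$$

$$
B=\max\Big\{1,\Big\lceil\frac{4\Lambda(D^2\sigma_g^2+\sigma_\zeta^2)}{D^2L^2}\Big\rceil\Big\}.
$$

By Lemma A.1, each $\nu_\tau$ has scale $L/\kappa$ and each $\xi_\tau$ has scale $DL/\kappa$, conditionally on the past.

We analyze the process in which every $\nu_\tau$ is replaced as in Lemma A.1(4). During one test, it differs from the real process with probability at most $4nTNe^{-\Lambda}$. In the modified process, Lemma A.2 always holds with $S=2L$.

**Step 2: Every level $t\ge F^*$ is accepted.** At such a level, each component satisfies $h(w^*)\le0$. By (9) with $x=z=w^*$, we have $c_{k,j}(w^*)\le\bar\xi+\chi(w^*)$. The right side is a martingale sum with increments of scale $2\omega_\tau DL/\kappa$. Hence, conditionally on the earlier stages,

$$
\mathbb Ee^{s\,c_{k,j}(w^*)}\le e^{s^2\rho^2/2}\quad(s\ge0),\qquad\rho^2=\frac{8D^2L^2}{N\Lambda}.
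$$

Let $Z_k=\Psi(Q_{k-1}+k\mathbf c_k(w^*))-\Psi(Q_{k-1})$. Then $e^{\alpha Z_k}$ is an average of the variables $e^{\alpha kc_{k,j}(w^*)}$, with weights determined before stage $k$. Its conditional mean is at most $e^{\alpha^2k^2\rho^2/2}$. So, with probability at least $1-e^{-\Lambda}$,

$$
\sum_kZ_k\le\frac\Lambda\alpha+\frac{\alpha\rho^2TA}2 .
$$

Apply (7) at the point $Q_{k-1}+k\mathbf c_k(v_{k-1})$, where the gradient of $\Psi$ is $p_k$. Use the upper bound for $\Psi(Q_k)$ and the lower bound for $\Psi(Q_{k-1}+k\mathbf c_k(w^*))$. Subtraction gives

$$
\Psi(Q_k)-\Psi(Q_{k-1})\le Z_k+k\langle u_k,v_k-w^*\rangle+2\alpha T^2L^2d_k^2 .
$$

Now sum over $k$ and use (8). We have $\Psi(0)\le\Lambda/\alpha$ and

$$
\frac1{2\eta}-2\alpha T^2L^2=\frac{3\kappa TL}D\ge\frac3\lambda .
$$

It follows that

$$
AU\le\frac{D^2}{2\eta}+\frac{2\Lambda}\alpha+\frac{\alpha\rho^2TA}2=7\kappa TDL+\frac{4DL}{\kappa N}A .
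$$

Since $A\ge T^2/2$, we obtain $U\le18DL/N$, and the test accepts.

**Step 3: Accepted points are accurate.** Fix any level and a component $h$ with index $j$. Let $\bar\xi_k$ and $\chi_k$ refer to its run at stage $k$, and put $\tilde z_k=\operatorname{prox}_h(x_{k-1})$. By Lemma A.2, Lemma A.3 applies with

$$
\Phi=M_h,\qquad\beta=\frac3\lambda,\qquad e_k'=\bar\xi_k+\chi_k(\tilde z_k),\qquad e_k''=-\bar\xi_k+\frac{64\lambda L^2}N .
$$

This gives

$$
M_h(\bar x)\le U+\frac{64DL}N+\frac1A\sum_k\Big[-k\bar\xi_k+\frac{k(k-1)}2\chi_k(\tilde z_k)\Big].
$$

The point $\tilde z_k$ is determined before stage $k$. Its distance from any local iterate of that stage is at most $\lambda L+\theta_kD+2\lambda L\le5D/k$.

The last sum is therefore a martingale sum over pairs $(k,\tau)$, with increments of scale $3.5\,\omega_\tau kDL/\kappa$. Since $\sum k^2\le2A^2/T$, the squared scales add up to at most $49A^2D^2L^2/(\Lambda N^2)$. By Lemma A.1(1) and the Chernoff bound, the sum is at most $10ADL/N$, except with probability $e^{-\Lambda}$.

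Take a union bound over the $2n$ components and use (6). Acceptance then implies $H_t(\bar x)\le93DL/N\le\epsilon/2$.

**Step 4: Final bounds.** One batch per client at $w_0$ gives the initial estimate $\hat F$, except with probability $2ne^{-\Lambda}$. The total failure probability is at most $9nPTNe^{-\Lambda}\le\delta$.

A stage takes $2NB$ calls per client, which can be spread over $\lceil2NB/E\rceil$ rounds. The number of rounds is at most $(PT+1)\lceil2NB/E\rceil=O(P\Lambda^{3/2}K_0)$. $\square$

### B.2 Proof of Main theorem 2

Let $K'$ be the round count of Main theorem 1 with confidence parameter $\delta/2$. Replace each round by a window of $\lceil\frac nm\ln(2nK'/\delta)\rceil$ rounds. Each client does its work at its first appearance in the window.

A given client misses a given window with probability at most $\delta/(2nK')$. A union bound over clients and windows completes the proof. $\square$

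## C Proof for Partial Participation in a Large Population

We prove Main theorem 3.

**Step 1: Independent slots.** In each round, the server draws $m$ independent uniform labels from $\{1,\dots,n\}$. It maps the distinct labels into the participating set by a uniformly random injection. As a map into the whole population, this injection is uniform. The resulting $m$ *slots* therefore hold independent uniform clients.

The probability that some client receives more than $\Lambda$ slots is at most

$$
n\binom m\Lambda n^{-\Lambda}\le\frac m{\Lambda!}\le4me^{-\Lambda}.
$$

In that event the algorithm stops and fails. Every slot uses fresh samples. A group consists of $b$ slots, and a stage takes $\lceil ab/m\rceil$ rounds.

**Step 2: Parameters.** Set

$$
E_1=\Big\lfloor\frac E{2\Lambda(6\Lambda+2)}\Big\rfloor,\qquad\hat L^2=L^2+\frac{4\Lambda\sigma_g^2}{E_1},\qquad B=\max\Big\{1,\Big\lceil\frac{4\Lambda\sigma_g^2}{\hat L^2}\Big\rceil\Big\},\qquad N=\Big\lfloor\frac{E_1}B\Big\rfloor,
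$$

$$
b=\Big\lceil\frac{16\sigma}\epsilon\Big\rceil,\qquad\Delta=\frac\epsilon{6000\ln(2b)},\qquad\lambda=\frac\Delta{\hat L^2},\qquad\alpha=\frac1{140\Delta},\qquad\eta=\frac\lambda{16},
$$

$$
R=\lceil D\hat L/\Delta\rceil,\qquad a=\min\{N,R\},\qquad T=\lceil R^2/a\rceil .
$$

For large $C_1$, the hypothesis on $E$ ensures $E_1\ge1$ and $8\sigma_\zeta\sqrt{\Lambda/E_1}\le\Delta$. We have $B\le E_1$ and $E_1/2\le NB\le E_1$, so the budget of $E$ calls is respected. Moreover,

$$
\frac{\hat L^2}N\le\frac{2\hat L^2B}{E_1}\le\frac{2L^2+16\Lambda\sigma_g^2}{E_1}. \tag{11}
$$

**Step 3: An ideal process.** We analyze a process with no limit on slots per client or on reserves, and with two modifications of the noise.

First, each $\nu_\tau$ has scale $\hat L/\sqrt\Lambda$. We replace it as in Lemma A.1(4), so that $\|\nu_\tau\|\le\hat L$ and Lemma A.2 holds with $S=2\hat L$.

Second, conditionally on the start of a run, $\mathbb Ee^{s\bar\xi}\le e^{s^2\rho^2/2}$ for all $s$, where $\rho^2=16\sigma_\zeta^2/E_1$. Integrating over $s\sim\mathcal N(0,1/(2\rho^2))$ shows that $\bar\xi$ has scale $2\rho$. We replace $\bar\xi$ as in Lemma A.1(4), so that $|\bar\xi|\le\Delta$. Value noise enters a cut only through the additive constant $\bar\xi$, so (9) and (10) remain valid.

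In the ideal process, (6), (9) and (10) give

$$
h(y)-65.5\Delta\le c(y)\le h(y)+3\Delta .
$$

This interval has length less than $1/(2\alpha)$, so Lemma A.4 applies.

Both modifications preserve zero conditional means. Let $\bar c=\mathbb Ec$ be the mean cut for a given component and center. Taking expectations in (9), with $z=\operatorname{prox}_h(x)$, and in (10) gives

$$
\bar c(x)\le M_h(x)\le\bar c(x)+\frac3{2\lambda}\|x-y\|^2+\frac{64\Delta}N\qquad(x\in\Theta). \tag{12}
$$

**Step 4: A population objective.** For a random group with components $h_1,\dots,h_{2b}$, define the convex function

$$
\Phi(x)=\mathbb E\,\Psi\big(M_{h_1}(x),\dots,M_{h_{2b}}(x)\big).
$$

Apply Assumption 6 to whichever of $F-t$ and $G$ attains $H_t(x)$. It gives

$$
H_t(x)-\mathbb E\max_jh_j(x)\le\int_0^\sigma(1-u/\sigma)^b\,du=\frac\sigma{b+1}\le\frac\epsilon{16}.
$$

Together with (6), this yields

$$
H_t-\frac\epsilon{16}-\frac\Delta2\le\Phi\le H_t+140\Delta\ln(2b). \tag{13}
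$$

Condition on the history before stage $k$. For a given group, consider the tangent at $y_k$ of the convex function

$$
x\mapsto\Psi\big(\bar c_1(x),\dots,\bar c_{2b}(x)\big).
$$

Its slope is $\sum_jp_j\nabla\bar c_j$, where $p_j\propto e^{\alpha\bar c_j(y_k)}$. By Lemma A.4, the race selects $j$ with probability exactly $p_j$. The runs that supply the slopes are independent of the race. Hence the returned slope is an unbiased estimate of the slope of this tangent.

Let $c_k$ be the expectation of the tangent over the group. Since $\Psi$ is monotone and commutes with adding a constant, (7) and (12) imply

$$
c_k(x)\le\Phi(x)\le c_k(x)+\frac2\lambda\|x-y_k\|^2+\frac{64\Delta}N\qquad(x\in\Theta). \tag{14}
$$

Here we used $\frac3{2\lambda}+2\alpha\hat L^2\le\frac2\lambda$. The $a$ groups are independent, so $e_k=\nabla c_k-u_k$ has conditional mean zero and $\mathbb E\|e_k\|^2\le4\hat L^2/a$.

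**Step 5: One attempt.** Let $x^\circ$ minimize $\Phi$ on $\Theta$. By (14) and Young's inequality,

$$
a_kc_k(v_k)\le a_k\Phi(x^\circ)+a_k\langle u_k,v_k-x^\circ\rangle+a_k\langle e_k,v_{k-1}-x^\circ\rangle+\eta a_k^2\|e_k\|^2+\frac{d_k^2}{4\eta}.
$$

Insert this into Lemma A.3 with $\beta=4/\lambda=1/(4\eta)$, $e_k'=0$ and $e_k''=64\Delta/N$. Then apply (8). The terms in $d_k^2$ cancel, and the inner products with $e_k$ have mean zero. Since $A\ge R^2/2$ and $a\le N$,

$$
\mathbb E\Phi(\bar x)-\Phi(x^\circ)\le\frac{D^2}{2\eta A}+4\eta\hat L^2+\frac{64a\Delta}N\le16\Delta+\frac\Delta4+64\Delta\le81\Delta .
$$

By Markov's inequality and (13), with probability at least $1/2$,

$$
H_t(\bar x)-\min_\Theta H_t\le\frac\epsilon{16}+162.5\Delta+140\Delta\ln(2b)\le\frac\epsilon8. \tag{15}
$$

**Step 6: Validation.** To estimate $F$ and $G$ at a given point, use $b\Lambda$ fresh slots, average $E_1$ calls in each, and take maxima.

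For either function, Assumption 6 shows that some slot is within $\epsilon/16$ of the maximum, except with probability $e^{-\Lambda}$. Each average has error at most $2\sigma_\zeta\sqrt{\Lambda/E_1}\le\epsilon/16$, except with probability $2e^{-\Lambda}$. Outside these events, both estimates are accurate to $\epsilon/8$. The same procedure gives the initial estimate $\hat F$.

An accepted point thus satisfies $H_t\le3\epsilon/8$. If $t\ge F^*$, then $\min_\Theta H_t\le0$, so an attempt satisfying (15) is accepted. All $2\Lambda$ attempts violate (15) with probability at most $4^{-\Lambda}$. Outside the exceptional events, every test is therefore correct.

**Step 7: Final bounds.** There are at most $2\Lambda P$ attempts. Each takes

$$
T\Big\lceil\frac{ab}m\Big\rceil+\Big\lceil\frac{b\Lambda}m\Big\rceil\le2+R+\frac{R^2}N+\frac{(2R^2+\Lambda)b}m
$$

rounds. We have $R=\tilde O(D\bar L/\epsilon)$ and $b=O(1+\sigma/\epsilon)$, and (11) bounds $R^2/N$. Also,

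$$
\frac{D\bar L}\epsilon\le\frac{DL}\epsilon+1+\frac{D^2\sigma_g^2}{E\epsilon^2}.
$$

These estimates give the stated round count.

The exceptional events are slot overflows, noise replacements, exhausted reserves, validation errors and $2\Lambda$ consecutive violations of (15). Their total probability is at most $e^{-\Lambda}$ times a fixed polynomial in $\Lambda$, $m$, $E$ and $(DL+D\sigma_g+\sigma)/\epsilon$. For large $C_0$, this is at most $\delta$. Outside these events, the real and ideal processes agree and return an $\epsilon$-solution. $\square$

## D Proof of the Lower Bounds

Unless constraints are specified, $g_i\equiv0$. Unless noise is specified, calls are exact.

### D.1 Client sampling: part (b1)

**Step 1: Construction.** Let $N=2^p$ be the largest power of two with $32\epsilon^2N(p+1)\le D^2L^2$. Take a finite field $\mathbb F$ of size $q\ge\max\{N^2,8\}$. For each tier $l=0,\dots,p$, fix $N$ pairwise disjoint blocks $B_{l,1},\dots,B_{l,N}\subset\mathbb F$, each of size $2^l$.

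Index the coordinates by triples $(l,j,v)$ with $v\in\mathbb F^{B_{l,j}}$, and let $\mathbf e_{(l,j,v)}$ be the unit vectors. For a polynomial $\varphi$ over $\mathbb F$ of degree less than $N$, define

$$
w_\varphi=\frac{4\epsilon}L\sum_{l,j}\mathbf e_{(l,j,\varphi|_{B_{l,j}})}.
$$

Let $\Theta$ be the convex hull of these points. Its squared diameter is at most $2N(p+1)(4\epsilon/L)^2\le D^2$.

Draw a secret polynomial $s$ of degree less than $N$ uniformly at random. A client of type $(l,j)$ holds the affine $L$-Lipschitz function

$$
f_{l,j}(w)=4\epsilon-L\,\big\langle\mathbf e_{(l,j,s|_{B_{l,j}})},w\big\rangle .
$$

Put $\varrho=32\epsilon/\sigma\le1/4$ and take any $n\ge\max\{m,N^2/\varrho\}$. Assign $\lceil n\varrho2^{-l}/N\rceil$ clients to each type $(l,j)$. Tier $l$ then contains a fraction between $\varrho2^{-l}$ and $2\varrho2^{-l}$ of the population. These fractions sum to at most $1$. The remaining clients hold the zero function.

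Write a point of $\Theta$ as $w=\sum_\varphi\mu(\varphi)w_\varphi$ for a probability distribution $\mu$. Then

$$
f_{l,j}(w)=4\epsilon\,\mu\{\varphi:\varphi|_{B_{l,j}}\ne s|_{B_{l,j}}\},\qquad F(w)=4\epsilon(1-\mu(s)). \tag{16}
$$

Every client of tier $p$ attains the maximum, because $N$ evaluations determine the polynomial.

**Step 2: Assumption 6 holds.** The gap of type $(l,j)$ is

$$
F(w)-f_{l,j}(w)=4\epsilon\,\mu\{\varphi\ne s:\varphi|_{B_{l,j}}=s|_{B_{l,j}}\}.
$$

A polynomial $\varphi\ne s$ agrees with $s$ at fewer than $N$ points, and hence on fewer than $N2^{-l}$ blocks of tier $l$. The average gap in tier $l$ is therefore at most $4\epsilon2^{-l}$. By Markov's inequality, at least half of that tier has gap less than $8\epsilon2^{-l}$.

We must show that a fraction at least $\min\{1,u/\sigma\}$ of the clients has gap less than $u$. There are three cases.

- If $u>4\epsilon$, every client has gap less than $u$.
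- If $8\epsilon2^{-p}\le u\le4\epsilon$, take the least $l$ with $8\epsilon2^{-l}\le u$. Then $2^{-l}>u/(16\epsilon)$. Tier $l$ supplies a fraction at least $\varrho2^{-l}/2\ge u/\sigma$.
- If $0<u<8\epsilon2^{-p}$, tier $p$ has gap zero and supplies a fraction at least $\varrho2^{-p}\ge u/\sigma$.

**Step 3: Information.** A contact with a client of tier $l$ reveals at most $2^l$ evaluations of $s$. The expected number of evaluations revealed by one contact is thus at most $2\varrho(p+1)$. The evaluation points are independent of $s$.

If fewer than $N$ evaluations have been revealed, then $s$ is conditionally uniform on at least $q$ polynomials. By (16), an $\epsilon$-solution must have $\mu(s)\ge3/4$, so a given output is correct for at most one of them. Markov's inequality now gives

$$
\frac34\le\frac{2\varrho(p+1)mK}N+\frac1q,\qquad\text{and hence}\qquad mK\ge\frac{\sigma N}{128\epsilon(p+1)}.
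$$

Finally, the maximality of $N$ gives $N>D^2L^2/(64\epsilon^2(p+2))$, and $p=O(\ln(DL/\epsilon))$. $\square$

### D.2 Optimization: part (b2) and the noiseless terms of (a)

In the rest of this appendix, we rescale so that $D=2$ and $L=1$.

Let $\Theta$ be the unit ball of $(\mathbb R^q)^N$. For $l=1,\dots,N$, draw a coordinate $\pi_l$ of block $l$ uniformly and independently. Write $x_l=w_{\pi_l}$, $x_0=N^{-1/2}$ and $\beta=N^{-3/2}/6$. Define

$$
\phi_1=\tfrac12\Big(\sum_{l\text{ odd}}(x_{l-1}-x_l-2\beta)_+^2\Big)^{1/2},\qquad\phi_2=\tfrac12\Big(\sum_{l\text{ even}}(x_{l-1}-x_l-2\beta)_+^2\Big)^{1/2},
$$

$$
\phi_3=\max_{1\le l\le N}\big(N^{-1/2}-x_l-3l\beta\big)_+ .
$$

These functions are nonnegative, convex and $1$-Lipschitz. They all vanish when every $x_l$ equals $N^{-1/2}$. The oracle returns the zero subgradient where the value is zero, and it breaks ties in $\phi_3$ by the least index.

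If $|x_N|\le\beta$, then $\sum_l(x_{l-1}-x_l-2\beta)_+\ge N^{-1/2}/2$. The Cauchy–Schwarz inequality, and the last piece of $\phi_3$, then give

$$
\max\{\phi_1,\phi_2\}\ge\frac1{6N},\qquad\phi_3\ge\frac1{3\sqrt N}. \tag{17}
$$

We use the pair $(\phi_1,\phi_2)$ with $N=\lfloor1/(7\epsilon)\rfloor$, and $\phi_3$ alone with $N=\lfloor1/(10\epsilon^2)\rfloor$. In both cases the bound in (17) exceeds $\epsilon$.

Call a point *$s$-clean* if $|x_l|\le\beta$ for all $l>s$. At such a point, all terms with $l\ge s+2$ are inactive. The answer therefore depends only on $\pi_1,\dots,\pi_{s+1}$. For the member of the pair that lacks the term $s+1$, it depends only on $\pi_1,\dots,\pi_s$.

We may assume that each participant uses all $E$ calls. Give every party a counter $s$, initially zero. A call raises the caller's counter by one if its function contains the term $s+1$. After each round, set all counters to their maximum. The counters depend only on participation. In a round where some holder of these functions participates, the maximum rises by at most $1$ for the pair, by parity, and by at most $E$ for $\phi_3$. In other rounds it does not change.

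Fix the participation sequence and the algorithm's randomness. Consider a truncated oracle that ignores the terms beyond $s+1$ when the caller's counter is $s$. In the truncated run, a query or output made at counter $s$ depends only on $\pi_1,\dots,\pi_s$. It has at most $\beta^{-2}$ coordinates of magnitude above $\beta$, so it fails to be $s$-clean with probability at most $\beta^{-2}/q$.

Take $q\ge8(mKE+1)\beta^{-2}$. With probability at least $7/8$, all these points are clean and the real and truncated runs coincide. By (17), the success probability is at most

$$
\tfrac18+\mathbb P(\text{the final counter reaches }N).
$$

For part (a), give the pair to clients 1 and 2, or give $\phi_3$ to client 1. All other clients hold zero. The final counter has mean at most $2rK$ or $rKE$, respectively. Markov's inequality gives $rK\ge c/\epsilon$ and $rKE\ge c/\epsilon^2$.

For part (b2), divide the population as evenly as possible between $\phi_1$ and $\phi_2$. At least a third of the clients has gap zero, and all gaps are at most $DL$. So Assumption 6 holds for $\sigma\ge3DL$, and $K\ge c/\epsilon$. Giving $\phi_3$ to every client makes all gaps zero and yields $KE\ge c/\epsilon^2$. $\square$

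### D.3 The noise terms of (a)

**Gradient noise.** On the unit ball of $\mathbb R^d$, let $f_1(w)=3\epsilon\langle\vartheta,w\rangle$ with $\vartheta\sim\mathcal N(0,I/d)$, and let the other losses equal $-1$. Client 1 has exact values and gradient noise $\mathcal N(0,\sigma_g^2I/(4d))$, which has scale $\sigma_g$.

With probability tending to one as $d\to\infty$, we have $5/6\le\|\vartheta\|\le2$. The instance is then admissible, and an $\epsilon$-solution satisfies $\langle\vartheta,w\rangle\le-1/2$.

Client 1 makes at most $k=\lfloor8rKE\rfloor$ calls with probability at least $7/8$. Stop the algorithm if it exceeds this number, and give it $k$ gradient samples in advance. Then $\vartheta=\mu+\vartheta'$, where the posterior mean satisfies $\mathbb E\|\mu\|^2\le36k\epsilon^2/\sigma_g^2$. The remainder $\vartheta'$ is an independent centered isotropic Gaussian with coordinate variance at most $1/d$.

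The values provide at most $k$ adaptive linear measurements of $\vartheta'$. Apply Gram–Schmidt to the query points followed by the output $w$. Along each new direction, $\vartheta'$ has conditional mean zero and variance at most $1/d$. Thus

$$
\mathbb E\langle\vartheta,w\rangle^2\le\frac{72k\epsilon^2}{\sigma_g^2}+\frac{2(k+1)}d .
$$

Markov's inequality and $d\to\infty$ give $3/4\le1/8+288k\epsilon^2/\sigma_g^2$. Hence $rKE\ge c\sigma_g^2/\epsilon^2$.

**Value noise.** On $[-1,1]$, let $f_i(w)=-w$ for all $i$, and let $g_1(w)=w-\vartheta$ with $\vartheta\in\{0,3\epsilon\}$. The $\epsilon$-solutions are the points with $|w-\vartheta|\le\epsilon$, so a successful output identifies $\vartheta$.

Add $\mathcal N(0,\sigma_\zeta^2/4)$ noise to the values of $g_1$. The Kullback–Leibler divergence between the two transcripts is at most $18rKE\epsilon^2/\sigma_\zeta^2$. Success requires total variation distance at least $1/2$, so Pinsker's inequality gives $rKE\ge\sigma_\zeta^2/(36\epsilon^2)$.

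The maximum of the four bounds in D.2 and D.3 is at least their average. This proves (a). $\square$

### D.4 Value estimation: part (b3)

Let $\rho=3\epsilon/(1-\cos(\pi/J))\le3\epsilon J^2/2$. On $[-1,1]$, take

$$
f_i(w)=-w,\qquad g_i(w)=w+o_i-\rho,
$$

with $\mathcal N(0,\sigma_\zeta^2/4)$ noise in the constraint values. Under hypothesis $\iota\in\{0,1\}$, the offsets are independent, with

$$
o_i=\rho\cos\frac{(2j+\iota)\pi}J,\qquad j\text{ uniform on }\{0,\dots,J-1\}.
$$

With probability tending to one as $n\to\infty$, a fraction at least $1/(2J)$ of the clients has the largest possible offset. All gaps are at most $2\rho$, so Assumption 6 holds because $\sigma\ge4J\rho$. Moreover, $G(w)=w-3\epsilon\iota$, so a successful output identifies $\iota$.

With probability tending to one, no client is contacted twice. A sufficient statistic for one contact is $o_i+\mathcal N(0,\varsigma^2)$, where $\varsigma^2=\sigma_\zeta^2/(4E)$. Call its law $P_\iota$.

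For $k<J$, the function $\cos^k$ is a trigonometric polynomial of degree less than $J$. Its average over $J$ equally spaced angles does not depend on their phase. The two offset laws therefore have the same moments of order less than $J$.

Suppose that $\rho\le\varsigma$. The density of $P_\iota$ with respect to $\mathcal N(0,\varsigma^2)$ is

$$
\sum_{k\ge0}\frac{\mathbb E_\iota(o_i/\varsigma)^k}{k!}\,\mathrm{He}_k(x/\varsigma),
$$

where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By the Cauchy–Schwarz inequality,

$$
\mathrm{TV}(P_0,P_1)\le\Big(\sum_{k\ge J}\frac1{k!}\Big)^{1/2}\le\sqrt{2/J!}\le\frac1{8mK}.
$$

The two transcripts then have total variation distance at most $1/8+o(1)$, whereas success requires $1/2-o(1)$. Hence $\rho>\varsigma$, which gives $E\ge\sigma_\zeta^2/(9J^4\epsilon^2)$. $\square$

## E Related Work

**Federated learning.** The closest work is [1], from which we take the problem, the assumptions and the use of a softmax over sampled clients. Upadhyay et al. [3] remove a persistent estimation error when the objective and the constraint are averages over clients. Their rates are $\tilde O(K^{-1/4})$ and, under an additional regularity condition, $\tilde O(K^{-1/3})$.

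For unconstrained nonsmooth averages, $O(\epsilon^{-1})$ rounds and $O(\epsilon^{-2})$ calls are attained in [9, 10]. Combining Moreau smoothing with acceleration was suggested in [12]. Computing the envelope by subgradient steps inside an accelerated method appears in [11] and underlies [10].

**Stochastic constraints.** The switching method of Lan and Zhou [4] uses $\tilde O(\epsilon^{-4})$ samples in total, and Luo et al. [2] reduce this to $\tilde O(\epsilon^{-3})$ by variance reduction. Outside the switching family, centralized square-root rates are known with Lagrange multipliers [5] and, nearly optimally, without Slater's condition [6]. We therefore do not claim the sample exponent $2$ by itself as new. Abronin et al. [7] accelerate a gradient-free constrained method under Slater's condition, with $O(d^{1/4}/\epsilon)$ rounds in the nonsmooth case. Searching over objective levels is classical; see [18] for a stochastic version.

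**Minimax optimization.** Lan and Zhang [8] obtain optimal communication complexity for risk-averse objectives, including the maximum. Their $O(\epsilon^{-1})$ bound is the nearest precedent for Main theorem 1. It assumes exact proximal oracles for structured losses and full participation, and it has no functional constraints. The sample complexity of group distributionally robust optimization is studied in [20, 21], where the learner chooses the groups to sample and the bounds grow with their number. We know of no earlier lower bound under Assumption 6.

**Techniques.** The capped momentum in Algorithm 1 is a form of the intermediate gradient method [15]. Rule (3) is a form of optimistic multiplicative weights [19]. Function 2 adapts the exponential Bernoulli race of Dughmi et al. [16], with a pilot softmax proposal as in Asi et al. [17].

The chains in D.2 adapt the constructions of [12, 13, 14]. The blocks in D.1 are the symbols of a folded Reed–Solomon code [23], used here at all dyadic lengths at once. Feldman [22] earlier used codes in lower bounds for empirical risk minimization. Moment matching for Gaussian mixtures, as in D.4, is a standard statistical technique; see [24].
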